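\documentclass{llncs}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\eps{\varepsilon}
\def\e{{\rm e}}
\def\ind{\mathbf{1}}

\begin{document}
\title{Multiserver vacation and polling models with retrials in heavy traffic: tent maps and a nowhere monotone mean queue length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider a vacation model and a randomly routed polling model with exponential retrials, glue periods and several servers. Each server collects its own batch of customers during a glue period, and glue periods do not overlap. Service and switchover times have finite fourth moments. For one queue, two servers and a constant glue period $G$, we prove that the scaled steady-state number of customers has a gamma limit in heavy traffic. Its shape parameter is determined by the invariant density of the tent map with slope $2-\e^{-\nu G}$, where $\nu$ is the retrial rate. The limiting mean is continuous in $G$, but it is almost nowhere differentiable and has local minima in every interval. With one server, the mean queue length is known to be convex in $G$. For exponential glue periods and visit probabilities proportional to the loads, we find the limit and the optimal mean glue periods in closed form, for any number of servers and queues.
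\\
{\bf Keywords: multiserver polling, vacation queue, retrials, heavy traffic, tent map}
\end{abstract}

\numberwithin{equation}{section}

\section{Introduction}

In a retrial queue, a customer who cannot be admitted joins an orbit and tries again later. In a polling system, service capacity moves from one queue to another. Abidini, Boxma and Resing \cite{ABR} combined these features in a model of an optical switch. Every visit of the server is preceded by a {\em glue period}, and only the customers who arrive or retry during that period are served in the visit. The length $G$ of the glue period is the design parameter. For a single queue they proved that the mean number of customers is convex in $G$. Random glue periods were later treated in \cite{ABKKR}, and a heavy-traffic limit for constant glue periods was derived in \cite{ADR}. These papers all concern one server.

An optical fibre carries several wavelengths, each of which acts as a server, and \cite{ABR} ends by asking for an analysis of the multiserver case. Polling systems with independently moving servers have largely resisted exact analysis. Morris and Wang \cite{MW} observed that the servers tend to cluster. Borst \cite{Borst} solved certain systems with coupled servers, Borst and van der Mei \cite{BvdM} developed approximations, and Antunes, Fricker and Roberts \cite{AFR} studied stability. The branching structure behind the single-server heavy-traffic results of \cite{vdM,ADR} is lost.

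A further obstacle is that the underlying fluid motion can be chaotic. The closest earlier work is that of Newell \cite{Newell}, who studied deterministic equations for two elevators whose round trip times grow with their loads. He found chaotic motion, with nearly uniform headways in heavy traffic. That setting corresponds to an infinite retrial rate in our model. Chaos has also been found in models of shuttle buses \cite{Nagatani} and in deterministic switched queues \cite{CSR,FHH}. We ask what such motion does to the steady-state performance of a stochastic queue.

In our model each server collects and serves its own batch, and only one server can be in a glue period at any time. Arrivals are Poisson, retrial times are exponential, and service and switchover times have finite fourth moments. Let $\rho$ be the load per server. We obtain three results.

(i) Take one queue, two servers, a constant glue period $G$, retrial rate $\nu$, service time $B$ and vacation time $S$. Let $R$ be the steady-state number of customers. As $\rho\uparrow1$, $(1-\rho)R$ converges to a gamma distribution, and
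\begin{equation}
(1-\rho)\E[R]\ \longrightarrow\ \Phi(G,\nu):=\frac{\E B^2}{2(\E B)^2}+\frac{G+\E S}{(s-1)\,m(s)\,\E B},\qquad s=2-\e^{-\nu G}.
\label{Phi}
\end{equation}
Here $m(s)$ is the mean of the invariant density of the tent map $y\mapsto\min(sy,2-sy)$. This holds for all $G,\nu\in(0,\infty)$ (Theorem \ref{thm:two}).

(ii) In each of its variables, $\Phi$ is continuous, almost nowhere differentiable and monotone on no interval (Theorem \ref{thm:rough}). Hence the convexity theorem of \cite{ABR} fails with two servers: in any interval of glue lengths, $\E[R]$ has arbitrarily many dips once $\rho$ is close enough to one. Faster retrials can increase the mean queue length. We know of no earlier example of a classical queueing model whose heavy-traffic mean depends on a design parameter in this way.

(iii) The irregularity disappears when the glue periods are exponential. If queues are chosen at random with probabilities proportional to their loads, we obtain explicit limits and optimal mean glue periods for any number of servers and queues (Theorem \ref{thm:exp}).

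We use the separation of time scales of Coffman, Puhalskii and Reiman \cite{CPR}, implemented through transforms in steady state as in \cite{BDM}. The main difficulty is that a tent map has infinitely many invariant measures, and we must show which one the queue selects. Stochastic stability theorems such as \cite{Keller} do not apply directly, because our noise may be lattice and is coupled to the total workload. Moreover, for maps with a periodic turning point, small noise can select a singular measure \cite{BK}. We show that the randomness of the retrials forces the order in which the servers return to have maximal entropy. The idea of identifying zero-noise limits through their entropy is familiar in smooth dynamics; see Kifer \cite{Kifer}. Irregular dependence of tent map averages on the slope was exhibited by Baladi \cite{Baladi}, and (ii) relies on a theorem of de Lima and Smania \cite{LS}.

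Section \ref{sec:gen} reduces the heavy-traffic problem for the general model to a question about a fluid chain. Section \ref{sec:two} treats the two-server vacation model, and Section \ref{sec:exp} the $N$-queue model with exponential glue periods. Open problems are listed in Section \ref{sec:concl}.

\section{Queue length analysis for the multiserver model}
\label{sec:gen}

\subsection{Model description}

There are $N\ge1$ queues $Q_1,\dots,Q_N$ and $c\ge2$ identical servers. Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i$ and have service times distributed as $B_i$, with mean $b_i>0$. Each server repeats the following cycle. It chooses $Q_i$ with probability $q_i>0$ and opens a glue period there, of length distributed as $G_i$. The customers who arrive or retry at $Q_i$ during this period form its batch. It serves this batch by itself and then takes a switchover time distributed as $S_i$ (a vacation if $N=1$). After that it is {\em ready} for a new cycle. A customer who arrives or retries at $Q_i$ at any other time goes into orbit and retries after an exponential time with rate $\nu_i\in(0,\infty)$.

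Visits may overlap, also at the same queue. Glue periods do not: the servers share one reservation channel, and a ready server starts its cycle as soon as it obtains that channel. All primitive random variables are independent. We assume throughout that $\E B_i^4$ and $\E S_i^4$ are finite, that $G_i>0$, and that $\E\,\e^{\delta G_i}<\infty$ for some $\delta>0$.

We write $\lambda_ib_i=c\rho\pi_i$, where the $\pi_i>0$ sum to one, and let $\eps:=1-\rho$ decrease to $0$. Only the arrival rates vary with $\eps$; the $\pi_i$ are fixed. Put
\[
d:=\sum_i q_i\E[G_i+S_i],\qquad \beta:=\sum_i\pi_i\frac{\E B_i^2}{2b_i}.
\]
We write ${\rm Gam}(\alpha,\beta)$ for the gamma distribution with shape $\alpha$ and scale $\beta$. The letters $K$ and $\eta$ denote positive constants that may change from line to line and depend neither on $\eps$ nor on the state.

We observe the system at the beginnings $t_n$ of glue periods. The state is $z=(x,r)$. Here $x_i$ is $b_i$ times the number of customers in the orbit of $Q_i$, and $0=r_1\le r_2\le\dots\le r_c$ are the times until the servers are ready. Let
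\[
|x|:=\sum_ix_i,\qquad \bar x:=1+|x|,\qquad U:=|z|:=|x|+\sum_jr_j .
\]
Consider one step of this Markov chain. A prime refers to the next state and $\Delta$ to an increment. Let $I$ be the chosen queue, $G$ and $S$ the glue and switchover times, and $P:=1-\e^{-\nu_IG}$. The batch size $Y$ is a binomial variable with parameters $x_I/b_I$ and $P$, plus the number of arrivals at $Q_I$ during $G$. The server is ready again after a time $C$, equal to $G+S$ plus the $Y$ service times. The next glue period begins after a time
\[
\tau=\min(C,\ r_2\vee G).
\]
If $A_i$ customers arrive at $Q_i$ in that time, then $x_i'=x_i+b_i(A_i-Y\ind_{\{I=i\}})$. The vector $r'$ is the ordered version of $(C-\tau,\ r_2\vee G-\tau,\dots,r_c\vee G-\tau)$. Therefore
\begin{equation}
\Delta U=\Lambda+G+S+D-c\eps\tau,
\label{DU}
\end{equation}
where $D:=\sum_{j\ge2}(G-r_j)^+$ and $\Lambda:=(\sum_ib_iA_i-c\rho\tau)+(C-G-S-b_IY)$. The arrivals during the glue period, the service times and the later arrivals make orthogonal centred contributions to $\Lambda$. So, given $z$,
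\begin{equation}
\E\Lambda=0,\qquad \E\Lambda^2=c\rho\,\E\tau\sum_i\pi_ib_i+\E[Y\,{\rm Var}(B_I)],
\label{var}
\end{equation}
where ${\rm Var}(B_I)$ stands for ${\rm Var}(B_i)$ on $\{I=i\}$.

The {\em fluid chain} is obtained by dropping the fluctuations. With
\[
a:=Px_I,\qquad \hat\tau:=\min(a,r_2),
\]
it moves from $z$ to the state $F(z;I,P)$ with orbit contents $x_i-a\ind_{\{I=i\}}+c\pi_i\hat\tau$ and with the ordered version of $(a-\hat\tau,r_2-\hat\tau,\dots,r_c-\hat\tau)$ as residual times. The map $F$ is continuous and positively homogeneous in $z$, and it preserves $|z|$. The fourth-moment bound for sums of independent variables gives, conditionally on $z$,
\begin{equation}
\|b_IY-a\|_4+\|C-a\|_4+\sum_i\|b_iA_i-c\rho\pi_i\tau\|_4\le K\sqrt{\bar x},\qquad \|\tau\|_4\le\|C\|_4\le K\bar x,
\label{mom}
\end{equation}
and hence
\begin{equation}
\|z'-F(z;I,P)\|_4+\|\Delta U\|_4\le K(\sqrt{\bar x}+\eps\bar x).
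\label{noise}
\end{equation}

\subsection{Existence of a steady state and moment bounds}

The drift of $U$ need not be negative when almost all work sits in the batches of some of the servers. The next lemma shows that such states are rare.

\begin{lemma}
\label{lem:tight}
There are $\eps_0,\alpha>0$ such that for $0<\eps<\eps_0$ the chain has a stationary distribution, and every stationary distribution satisfies
\[
\E\big[(\eps U)^3\big]\le K,\qquad \E\big[(\eps U)^3(U/\bar x)^{\alpha}\big]\le K .
\]
\end{lemma}
{\bf Proof}.
Expectations are conditional on $z$ until the last paragraph. For $L\ge2$ and $1\le k\le c$ put
\[
H_k:=L+r_1+\dots+r_k+\tfrac kc|x|,\qquad Z_k:=\log(H_k'/H_k).
\]
Thus $\bar x/c\le H_1\le\dots\le H_c=L+U$. With $r_{c+1}:=\infty$ and $O_k:=(C-r_{k+1}\vee G)^+$ we have
\begin{equation}
\Delta H_k=C-O_k+\sum_{j=2}^k(G-r_j)^+-k\tau+\frac kc\Big(\sum_ib_iA_i-b_IY\Big).
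\label{DH}
\end{equation}
In Steps 1 and 2 the constants do not depend on $L$.

{\em Step 1: no $H_k$ drops too far.} Let $x^\circ$ be the part of $|x|$ that does not stick in the glue period. Then $H_k'\ge(1+x^\circ)/c$ and $H_k-H_k'\le cC+|x|$, so
\[
\frac{H_k+|x|}{H_k'}\le\Psi:=1+\frac{c\,(cC+2|x|)}{1+x^\circ}.
\]
A binomial variable $X$ with parameters $n$ and $u$ satisfies $\E[1/(1+X)]\le1/((n+1)u)$. Hence $\E[\bar x/(1+x^\circ)\mid I,G]\le K\e^{\nu_IG}$. By (\ref{mom}) and the inequalities of Jensen and Cauchy--Schwarz, $\E\Psi^{\alpha_0}\le K$ for some $\alpha_0>0$. As $-\log\Psi\le Z_k\le|\Delta H_k|/H_k$, we also have $\|Z_k\|_4\le K$.

{\em Step 2: $H_k$ grows below a gap.} Suppose that $k<c$ and $r_{k+1}\ge L\bar x$. Then
\[
O_k\le(C-a-L\bar x/2)^+\le\min\{|C-a|,\ (C-a)^2/(2L\bar x)\},
\]
so $\E O_k\le K/L$. Write $\Delta H_k=g+\xi$ with $g:=(1-k/c)a$. By (\ref{DH}) and (\ref{mom}),
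\[
\E[\xi\mid I,G]\ge G-\E[O_k+c\eps\tau\mid I,G],\qquad\|\xi\|_4\le K(\sqrt{\bar x}+\eps\bar x).
\]
We have $Z_k=\log(1+g/H_k)+\log(1+\xi/(H_k+g))$. Apply $\log(1+t)\ge t/(1+t)$ to the first term and $\log(1+t)\ge t-t^2(1+\log^+\frac1{1+t})$ to the second. This gives
\[
Z_k\ge\frac{g+\xi}{H_k+g}-\frac{\xi^2(1+\log\Psi)}{H_k^2}.
\]
Now $H_k\le H_k+g\le(1+c)H_k$ and $\E[g+G]\ge\eta\bar x$. It follows that $\E Z_k\ge(\eta-K/L-K\eps)\bar x/H_k$. We fix $L$ so large, and $\eps_0$ so small, that $\E Z_k\ge\eta\bar x/H_k$ with a new $\eta>0$.

{\em Step 3: a Lyapunov function.} Suppose that $\bar x\le\delta H_c$, where $\delta<1/((c+2)L)$. Then $r_c\ge L\bar x$. Let $k$ be the first index with $r_{k+1}\ge L\bar x$. Since $H_k\le(c+2)L\bar x$, Step 2 gives $\E Z_k\ge\eta$. It also gives $\E Z_j\ge0$ for $k<j<c$, while $\E Z_j\ge-K$ for $j<k$ by Step 1. So for a sufficiently large constant $M\ge2$, the variable $Z:=\sum_{j<c}M^jZ_j$ has $\E Z\ge1$. By Step 1 and Taylor's formula we can choose $\alpha>0$ such that $\alpha':=\alpha\sum_{j<c}M^j\le1/5$, such that $\E\,\e^{-5\alpha Z}\le K$ in all states, and such that $\E\,\e^{-5\alpha Z}\le1-4\alpha$ when $\bar x\le\delta H_c$. Define
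\[
V:=H_c^3\prod_{j<c}(H_c/H_j)^{\alpha M^j}.
\]
By H\"older's inequality and (\ref{noise}),
\[
\E V'/V=\E\big[(H_c'/H_c)^{3+\alpha'}\e^{-\alpha Z}\big]\le(1+K\bar x/H_c)^{3+\alpha'}\big(\E\,\e^{-5\alpha Z}\big)^{1/5}.
\]
For $\delta$ small enough this is at most $1-\eta$ when $\bar x\le\delta H_c$. In the other states it is bounded and $V\le K\bar x^3$. So in all states
\begin{equation}
\E\Delta V\le-\eta V+K\bar x^3 .
\label{DV}
\end{equation}

{\em Step 4: removing the last term.} Let $\tilde U:=H_c+\eps|x|$, so that $\bar x\le H_c\le\tilde U\le2H_c$. By (\ref{DU}), $\E\Delta U\le K-c\eps\E\tau$. Also $\E\Delta|x|\le c\E\tau-\eta|x|$. Thus $\E\Delta\tilde U\le K-\eta\eps\bar x$, and $\|\Delta\tilde U\|_4\le K(\sqrt{\bar x}+\eps\bar x)$. Expanding the cube, and decreasing $\eps_0$ if necessary, we get $\E\Delta(\tilde U^3)\le KH_c^2-\eta\eps\bar x^3$. Together with (\ref{DV}) and $V\ge H_c^3$, this shows that for a suitable constant $K'$
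\[
\E\Delta(V+K'\tilde U^3/\eps)\le-\eta V+KH_c^2/\eps\le-\tfrac12\eta V+K\eps^{-3}.
\]

Hence $\limsup_n n^{-1}\sum_{k<n}\E V(z_k)\le K\eps^{-3}$ for every initial state. The chain is Feller, since $\tau$ is continuous in $r$ and almost surely no arrival occurs at time $\tau$. The sublevel sets of $V$ are compact. So the averaged distributions have a limit point, which is stationary. Applying Fatou's lemma to bounded truncations of $V$ shows that every stationary distribution has $\E V\le K\eps^{-3}$. Finally, $V\ge H_c^3(H_c/H_1)^\alpha$ and $H_1\le L\bar x$.
\qed

\medskip\noindent
We do not need uniqueness of the stationary distribution. All results below hold for every choice of one for each $\eps$.

\subsection{Analysis at embedded time points}

From now on the chain is stationary. By Lemma \ref{lem:tight} the vectors $\eps z$ are tight. Let $\hat z$ be a limit in distribution along some sequence $\eps\downarrow0$, and put $w:=|\hat z|$ and $\Sigma:=\{z:|z|=1,\ |x|>0\}$.

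\begin{lemma}
\label{lem:limit}
Almost surely $w>0$ and $\hat z/w\in\Sigma$. The conditional distribution $\mu_w$ of $\hat z/w$ given $w$ is almost surely invariant for the fluid chain.
\end{lemma}
{\bf Proof}.
Fix $u>0$ and expand $\E[\e^{-u\eps U'}-\e^{-u\eps U}]=0$ to second order. By (\ref{noise}) and Lemma \ref{lem:tight}, the remainder is $O(\eps^3\E|\Delta U|^3)=O(\eps^{3/2})$. In (\ref{DU}) we have $\|\Lambda\|_2=O(\eps^{-1/2})$ and $\|\Delta U-\Lambda\|_2=O(1)$. Dividing by $u\eps$ and using (\ref{var}) and uniform integrability, we obtain
\begin{equation}
\lim\E\big[\e^{-u\eps U}(d+D)\big]=\E\Big[\e^{-uw}\Big(c\hat\tau+\frac u2\Big(c\hat\tau\sum_i\pi_ib_i+a\frac{{\rm Var}(B_I)}{b_I}\Big)\Big)\Big],
\label{bar}
\end{equation}
where $a$ and $\hat\tau$ belong to a fluid step from $\hat z$. The left-hand side is at least $d\,\Prob(w=0)$. The right-hand side is at most $K\E[(1+u)w\e^{-uw}]$, which tends to $0$ as $u\to\infty$. So $w>0$.

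The second bound of Lemma \ref{lem:tight} and Fatou's lemma now give $\hat z/w\in\Sigma$. By (\ref{noise}), $F(\hat z;I,P)$ has the same distribution as $\hat z$. Since $F$ is homogeneous and preserves $w$, almost every $\mu_w$ is invariant.
\qed

\medskip\noindent
What remains is to identify $\mu_w$. In Sections \ref{sec:two} and \ref{sec:exp} we verify the following condition.

\medskip\noindent
{\bf Condition A.} There is a distribution $\mu$ on $\Sigma$ with $\mu(r_2=0)=0$ such that, for every limit $\hat z$, $\mu_w=\mu$ almost surely.

\medskip\noindent
Assume Condition A and put $\theta:=\E_\mu a>0$, where $\E_\mu$ refers to a fluid step started from $\mu$. Invariance of the mean of $x_i$ gives $\E_\mu[a\ind_{\{I=i\}}]=c\pi_i\E_\mu\hat\tau$. Hence $c\E_\mu\hat\tau=\theta$ and $\E_\mu[a\ind_{\{I=i\}}]=\pi_i\theta$. Moreover $r_2\to\infty$ in probability, so $\E D\to0$. With $\varphi(u):=\E\,\e^{-uw}$, Equation (\ref{bar}) becomes $d\,\varphi(u)=-\theta(1+\beta u)\varphi'(u)$. Its solution is $\varphi(u)=(1+\beta u)^{-d/(\beta\theta)}$. The limit is therefore unique:
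\begin{equation}
\eps z\ \Rightarrow\ w\zeta,\qquad w\sim{\rm Gam}\Big(\frac d{\beta\theta},\beta\Big),\quad\zeta\sim\mu,\quad w\text{ and }\zeta\text{ independent}.
\label{emb}
\end{equation}

\subsection{Analysis at arbitrary time points}

Extend the stationary sequence of steps to $n\in\mathbb Z$, and let $R_i(t)$ be the number of type-$i$ customers in the system at time $t$. As usual, the distribution of $(R_1,\dots,R_N)$ at an arbitrary time point is obtained by integrating over $[t_0,t_1)$, taking expectations and dividing by $\E\tau$.

\begin{theorem}
\label{thm:gen}
Under Condition A, as $\eps\downarrow0$,
\begin{equation}
\eps\sum_ib_iR_i\ \Rightarrow\ {\rm Gam}\Big(1+\frac d{\beta\theta},\beta\Big),\qquad\eps\sum_ib_i\E[R_i]\to\beta+\frac d\theta,
\label{arb}
\end{equation}
and
\begin{equation}
\eps\, b_i\E[R_i]\to\Big(\beta+\frac d\theta\Big)\frac{\E_\mu\big[\hat\tau(x_i-a\ind_{\{I=i\}})+\frac12c\pi_i\hat\tau^2+\frac12a^2\ind_{\{I=i\}}\big]}{\E_\mu\hat\tau}.
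\label{arbi}
\end{equation}
\end{theorem}
{\bf Proof}.
By (\ref{DU}), $\E\tau\ge d/(c\eps)$. By (\ref{mom}) and Lemma \ref{lem:tight}, $\|\tau\|_3\le\|C\|_3\le K/\eps$. For $t\ge t_n$ let $Y_n(t)$ be the size of batch $n$ minus the number of its customers who have left by time $t$. Take $t_0=0$ and omit the index $0$. For $0\le t<\tau$,
\begin{equation}
b_iR_i(t)=x_i-b_iY\ind_{\{I=i\}}+b_iA_i(t)+\sum_{n\le0}\ind_{\{I_n=i\}}b_iY_n(t),
\label{Rt}
\end{equation}
where $A_i(t)$ counts the arrivals in $[0,t]$.

We first replace $b_{I_n}Y_n(t)$ by $(t_n+C_n-t)^+$. The error vanishes after time $t_n+C_n$. Before that, it is at most $b_{I_n}$ plus the glue and switchover times plus the largest absolute tail sum of the centred service times of the batch. By Doob's inequality this bound has $L^2$ norm $O(\eps^{-1/2})$. By stationarity, the mean total error at an arbitrary time point is thus $O(\eps^{-1/2})\|C\|_2/\E\tau=O(\eps^{-1/2})$. Replacing $b_iA_i(t)$ by $c\pi_it$, and $b_IY$ and $C$ by $a$, causes errors of the same order, by (\ref{mom}) and Doob's inequality.

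For $0\le t<\tau$ we have $\sum_{n\le0}(t_n+C_n-t)^+=C-t+\sum_{j\ge2}(r_j-t)^+$, and $(r_j-t)^+$ differs from $r_j-t$ by at most $G$. Summing (\ref{Rt}) over $i$, we conclude that $\sum_ib_iR_i(t)$ equals $U$ up to a mean error $O(\eps^{-1/2})$. At an arbitrary time point the distribution of $U$ is weighted by $\tau$. By (\ref{emb}) and uniform integrability, the limit is the distribution of $w$ weighted by $w$, and the means converge. This is (\ref{arb}).

Integrating (\ref{Rt}) after the replacements gives (\ref{arbi}), because a batch contributes $\int_0^C(C-t)dt=C^2/2$ and $\E w^2/\E w=\beta+d/\theta$.
\qed

\section{Queue length analysis for the single-queue case with two servers}
\label{sec:two}

\subsection{The tent map}

In this section $N=1$, $c=2$ and $G$ is constant. We drop the index of the queue and put
\[
p:=1-\e^{-\nu G},\qquad s:=1+p\in(1,2).
\]
A fluid state with $|z|=1$ is described by its orbit content $y$, since $r_2=1-y$. One step takes $y$ to $(1-p)y+2\min(py,1-y)$, that is, to
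\[
T_s(y):=\min(sy,\,2-sy)=1-|sy-1|,\qquad y\in[0,1].
\]
So the fluid chain is the tent map with slope $s$. We use two classical facts, valid for $1<s\le2$.
\begin{itemize}
\item[(T1)] $T_s$ has exactly one absolutely continuous invariant probability measure $\mu^{(s)}$, and this measure is ergodic \cite{LY,LiY}.
\item[(T2)] The entropy of $\mu^{(s)}$ is $\log s$, and every other invariant probability measure has smaller entropy \cite{Hofbauer}.
\end{itemize}
Let $m(s):=\int y\,d\mu^{(s)}(y)$, and let $y^*:=2/(1+s)$ be the positive fixed point of $T_s$. For $s\le\sqrt2$ and $y=y^*+(1-y^*)v$ with $v\in[0,1]$, direct calculation gives the well-known renormalization
\begin{equation}
T_s(y)=y^*-s(1-y^*)v,\qquad T_s^2(y)=y^*+(1-y^*)T_{s^2}(v).
\label{ren}
\end{equation}

When the servers return almost simultaneously, their order is not determined by the fluid state. The next lemma shows that this extra randomness does no harm.

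\begin{lemma}
\label{lem:ident}
Let $1<s\le2$ and let $(y_n,\sigma_n)_{n\ge0}$ be a stationary sequence in $[0,1]\times\{-1,1\}$ with $y_{n+1}=1+\sigma_n(sy_n-1)$. If $(\sigma_n)$ has entropy rate at least $\log s$, then $y_0$ has distribution $\mu^{(s)}$.
\end{lemma}
{\bf Proof}.
Since $y_{n+1}\le1$, we have $y_{n+1}=T_s(y_n)$, and $\sigma_n$ is determined by $y_n$ unless $y_n=1/s$. If $\Prob(y_0=1/s)=0$, then the distribution of $y_0$ is invariant with entropy at least $\log s$, and (T2) applies.

Suppose instead that $\Prob(y_0=1/s)>0$. By Poincar\'e recurrence $1/s$ is periodic, and so is its image $1$. Let $q$ be the period. We claim that $s^q>2$. For $s>\sqrt2$ this holds because $q\ge2$. For $s\le\sqrt2$, (\ref{ren}) shows that $q$ is even and that $1$ has period $q/2$ under $T_{s^2}$. The claim follows by induction.

The event that $y_0$ lies on this periodic orbit is shift invariant up to a null set. On it, the entropy rate of $(\sigma_n)$ is at most $q^{-1}\log2<\log s$. On its complement the rate is at most $\log s$, by (T2). The entropy rate is affine in the distribution, so it is less than $\log s$. This is a contradiction.
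\qed

\subsection{The heavy-traffic limit}

Return to the stochastic system. Put $\sigma:=1$ if $C\le r_2\vee G$ and $\sigma:=-1$ otherwise. Apart from ties, $\sigma=1$ means that the same server opens the next glue period. Define
\[
\xi^{(1)}:=bY-px,\qquad\xi^{(2)}:=C-bY,\qquad\xi^{(3)}:=bA-2\tau .
\]
We have $\tau=px+\xi^{(1)}+\xi^{(2)}$ if $\sigma=1$, and $\tau=U-x+D$ if $\sigma=-1$. This yields the exact relations
\begin{equation}
\begin{split}
x'&=U+\sigma(sx-U)+\sigma\xi^{(1)}+(1+\sigma)\xi^{(2)}+\xi^{(3)}+(1-\sigma)D,\\
U'&=U+\xi^{(2)}+\xi^{(3)}+D,
\end{split}
\label{exact}
\end{equation}
with $0\le D\le G$. In the rest of this subsection a subscript denotes the number of the step. The following lemma is the central estimate of the paper.

\begin{lemma}
\label{lem:entropy}
The entropy rate $h_\eps$ of the stationary sequence $(\sigma_k)$ satisfies $\liminf_{\eps\downarrow0}h_\eps\ge\log s$.
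\end{lemma}
{\bf Proof}.
It suffices to consider a sequence $\eps\downarrow0$ along which $\eps z$ converges in distribution. Fix $M>1$ and a block length $l$. The constants $K$ below do not depend on $M$ or $l$. We consider $n$ blocks of $l$ steps.

{\em Step 1: the word $(\sigma_k)$ locates the state to within $O(\eps^{-1/2})$.} For $\omega\in\{-1,1\}^{nl}$ define $v_k(\omega)$ backwards by
\[
v_{nl}=0,\qquad v_k=\big(1+\omega_k(v_{k+1}-1)\big)/s .
\]
Then $|v_k|\le2/(s-1)$. Put $e_k(\omega):=x_k-v_k(\omega)U_k$. If $\sigma_k=\omega_k$, then (\ref{exact}) gives
\begin{equation}
e_{k+1}=\omega_ks\,e_k+\omega_k\xi_k^{(1)}+(1+\omega_k-v_{k+1})\xi_k^{(2)}+(1-v_{k+1})\xi_k^{(3)}+(1-\omega_k-v_{k+1})D_k .
\label{erec}
\end{equation}
Take for $\omega$ the random word $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_{nl-1})$ and solve (\ref{erec}) backwards. By (\ref{mom}) and Lemma \ref{lem:tight}, $\E|\xi^{(i)}_k|\le K\eps^{-1/2}$. Hence
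\[
\E|e_k(\boldsymbol\sigma)|\le K\eps^{-1/2}+Ks^{-(nl-k)}\eps^{-1}.
\]
Let $\mathcal K:=\{z:\eps x\ge1/M,\ \eps U\le M\}$. Let $J$ be the random set of $j\in\{0,\dots,n-1\}$ for which $z_{jl}\in\mathcal K$ and $|e_{(j+1)l}(\boldsymbol\sigma)|\le M\eps^{-1/2}$. By Markov's inequality,
\begin{equation}
\liminf_{n\to\infty}\frac{\E|J|}n\ge1-\Prob(z\notin\mathcal K)-\frac KM .
\label{good}
\end{equation}
By Lemma \ref{lem:limit}, $\delta_M:=\limsup_\eps\Prob(z\notin\mathcal K)+K/M$ tends to $0$ as $M\to\infty$.

{\em Step 2: the noise is spread out.} Let $\gamma_\eps$ be the supremum of
\[
\Prob\Big(\Big|\sum_{k<l}\sum_{i=1}^3\alpha_{ki}\xi_k^{(i)}-u\Big|\le2M\eps^{-1/2}\ \Big|\ z_0=z\Big)
\]
over $z\in\mathcal K$, $u\in\mathbb R$ and deterministic coefficients with $|\alpha_{01}|=s^{l-1}$ and $|\alpha_{ki}|\le2s^l/(s-1)$. We claim that
\begin{equation}
\limsup_\eps\gamma_\eps\le KM^{3/2}s^{-l}.
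\label{anti}
\end{equation}
By compactness we may assume that $\eps z$ and the coefficients converge. By (\ref{noise}), $\eps z_0,\dots,\eps z_l$ then converge in probability to a deterministic fluid orbit. By (\ref{mom}), $\eps Y_k$ and $\eps\tau_k$ also converge in probability to constants.

Reveal the randomness of each step in this order: the events of the glue period, the service and vacation times, and the remaining arrivals. Given what was revealed before, and up to terms that are bounded in probability, $\xi_k^{(1)}/b$ is a centred binomial variable, $\xi_k^{(2)}$ is a centred sum of $Y_k$ service times, and $\xi_k^{(3)}/b$ is a centred Poisson variable. By the central limit theorem, the conditional distribution of each $\sqrt\eps\,\xi_k^{(i)}$ converges in probability to a centred normal distribution with a deterministic variance, possibly zero. Successive conditioning in the characteristic function shows that the $3l$ variables converge jointly to independent normal variables.

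The limit of $\sqrt\eps\,\xi_0^{(1)}$ has variance at least $bp(1-p)/M$. So $\sqrt\eps\sum\alpha_{ki}\xi_k^{(i)}$ has a normal limit with standard deviation at least $s^{l-1}\sqrt{bp(1-p)/M}$. The distribution functions converge uniformly. Bounding the probability of an interval of length $4M$ gives (\ref{anti}).

{\em Step 3: no word is likely.} Fix a deterministic word $\omega$. Let $E_j$ be the event that $z_{jl}\in\mathcal K$, that $\sigma_k=\omega_k$ for $jl\le k<(j+1)l$, and that $|e_{(j+1)l}(\omega)|\le M\eps^{-1/2}$. Since $v_k(\omega)$ is deterministic, $E_j$ is determined by the history up to the end of block $j$.

Solve (\ref{erec}) forwards over this block. On $E_j$, $e_{(j+1)l}(\omega)$ is the sum of $\pm s^le_{jl}(\omega)$, a linear combination as in Step 2, and terms in the $D_k$. For small $\eps$ the last terms total at most $M\eps^{-1/2}$ in absolute value. Thus, given the history up to the start of block $j$, $E_j$ has probability at most $\gamma_\eps$. Consequently, for every set $J_0$,
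\[
\Prob(\boldsymbol\sigma=\omega,\ J=J_0)\le\Prob\Big(\bigcap_{j\in J_0}E_j\Big)\le\gamma_\eps^{|J_0|}.
\]
For the Shannon entropy $\mathcal H$ this gives
\[
\mathcal H(\boldsymbol\sigma)+n\log2\ge\mathcal H(\boldsymbol\sigma,J)\ge\E|J|\,\log(1/\gamma_\eps).
\]
Divide by $nl$, let $n\to\infty$, and use (\ref{good}) and (\ref{anti}). For $M$ so large that $\delta_M<1$ we find
\[
\liminf_\eps h_\eps\ge(1-\delta_M)\Big(\log s-\frac{\log(KM^{3/2})}l\Big)-\frac{\log2}l .
\]
Now let $l\to\infty$ and then $M\to\infty$.
\qed

\begin{theorem}
\label{thm:two}
Consider one queue with two servers, a constant glue period $G>0$, retrial rate $\nu\in(0,\infty)$, and $\E B^4,\E S^4<\infty$. Let $\theta=p\,m(1+p)$ with $p=1-\e^{-\nu G}$. As $\rho\uparrow1$,
\[
(1-\rho)R\ \Rightarrow\ {\rm Gam}\Big(1+\frac{2(G+\E S)\E B}{\theta\,\E B^2},\ \frac{\E B^2}{2(\E B)^2}\Big),
\]
and $(1-\rho)\E[R]$ converges to the mean $\Phi(G,\nu)$ of this distribution, given in (\ref{Phi}).
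\end{theorem}
{\bf Proof}.
Let $\hat z$ be a limit of $\eps z$. Along a further subsequence, $(\eps z_k,\sigma_k)_{k\ge0}$ converges to a stationary sequence. By (\ref{exact}) and Lemma \ref{lem:limit}, its total $w>0$ does not depend on $k$, and the fractions $y_k$ of $w$ that are in orbit satisfy $y_{k+1}=1+\sigma_k(sy_k-1)$.

The entropy rate of a stationary binary sequence equals $\inf_n n^{-1}\mathcal H(\sigma_0,\dots,\sigma_{n-1})$, so it is upper semicontinuous. By Lemma \ref{lem:entropy} the limiting sequence has entropy rate at least $\log s$. By Lemma \ref{lem:ident}, $y_0$ has distribution $\mu^{(s)}$.

Thus $\mu^{(s)}$ is a mixture of the invariant measures $\mu_w$. Since it is ergodic, $\mu_w=\mu^{(s)}$ almost surely. It has no atom at $y=1$, so Condition A holds, with $\theta=p\,m(s)$. Theorem \ref{thm:gen} completes the proof.
\qed

\subsection{Choosing the length of the glue period}

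We first make $m(s)$ explicit. Let $o_n:=T_s^n(1)$, and let $\chi_n:=(-1)^j$, where $j$ is the number of $k<n$ with $o_k>1/s$. It is known \cite{ITN} that the density of $\mu^{(s)}$ is proportional to
\[
h:=\sum_{n\ge0}\chi_ns^{-n}\ind_{[0,o_n]}.
\]
Here is a short verification. The transfer operator of $T_s$ maps $\ind_{[0,o]}$ to $s^{-1}\ind_{[0,T_s(o)]}$ if $o\le1/s$, and to $s^{-1}(2-\ind_{[0,T_s(o)]})$ otherwise. So it maps $h$ to $h$ plus a constant, and the constant is zero because integrals are preserved. Further, $h(1-)$ equals $(1-\chi_qs^{-q})^{-1}$ if $1$ has period $q$, and equals $1$ if $1$ is not periodic. Thus $h\ne0$. The positive and negative parts of $h$ are also invariant, so by (T1) $h$ is a nonzero multiple of the density. Hence
\begin{equation}
m(s)=\frac{\sum_{n\ge0}\chi_ns^{-n}o_n^2}{2\sum_{n\ge0}\chi_ns^{-n}o_n},\qquad\text{with}\quad\sum_{n\ge0}\chi_ns^{-n}o_n\ne0 .
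\label{series}
\end{equation}

Two more relations will be needed. Invariance gives $\int(1-y)^2d\mu^{(s)}=\int(1-sy)^2d\mu^{(s)}$, or $\int y^2d\mu^{(s)}=y^*m(s)$. The variance of $\mu^{(s)}$ is positive, so
\begin{equation}
0<m(s)<y^*.
\label{mlt}
\end{equation}
If $s\le\sqrt2$ and $v$ in (\ref{ren}) has distribution $\mu^{(s^2)}$, then the average of the distributions of $y$ and $T_s(y)$ is invariant and absolutely continuous. Therefore
\begin{equation}
m(s)=\frac2{1+s}-\frac{(s-1)^2}{2(1+s)}\,m(s^2),\qquad1<s\le\sqrt2 .
\label{mren}
\end{equation}

We also use two results from the literature. The asymptotic variance of a function $\phi$ under a map $f$ is $\lim_n n^{-1}{\rm Var}(\sum_{k<n}\phi\circ f^k)$, computed under the absolutely continuous invariant measure.
\begin{itemize}
\item[(T3)] Let $\sqrt2<s<2$. The density of $\mu^{(s)}$ is bounded away from zero on its support $[2-s,1]$. If $\phi$ has bounded variation and asymptotic variance zero, then $\phi-\int\phi\,d\mu^{(s)}=\psi\circ T_s-\psi$ almost everywhere on $[2-s,1]$, for some $\psi$ of bounded variation \cite{RE,BG}.
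\item[(T4)] Let $f_s(u):=s\min(u,1-u)$ on $[0,1]$, for $s$ in a compact subinterval of $(\sqrt2,2)$, and let $\phi$ be Lipschitz. Suppose that for each such $s$ the asymptotic variance of $\phi$ under $f_s$ is nonzero, and that
\[
\sum_{0\le n<q}\frac{(\partial_sf_s)(f_s^n(1/2))}{(f_s^n)'(f_s(1/2))}\ne0,
\]
where $q\le\infty$ is the period of $1/2$. Then the mean of $\phi$ under the absolutely continuous invariant measure of $f_s$ is not a Lipschitz function of $s$ on any set of positive Lebesgue measure. This is \cite[Corollary 1.2]{LS} for the tent family.
\end{itemize}

\begin{theorem}
\label{thm:rough}
For fixed $\nu>0$, the function $G\mapsto\Phi(G,\nu)$ is continuous on $(0,\infty)$, and the set of points where it has a finite derivative has Lebesgue measure zero. It is neither monotone nor convex on any interval, and it has a local minimum in every interval. The same holds for $\nu\mapsto\Phi(G,\nu)$ with $G>0$ fixed.
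\end{theorem}
{\bf Proof}.
Let $s_j\to s\in(1,2]$, and consider the stationary orbit of $T_{s_j}$ under $\mu^{(s_j)}$ together with its sequence of branches. The branches determine the orbit, so they have entropy rate $\log s_j$. By upper semicontinuity, every limit in distribution satisfies the hypotheses of Lemma \ref{lem:ident}. Hence $\mu^{(s_j)}\Rightarrow\mu^{(s)}$, and $m$ is continuous on $(1,2]$.

Next let $\sqrt2<s<2$. We apply (T4) with $\phi(u)=u$. The substitution $u=sy/2$ conjugates $T_s$ to the restriction of $f_s$ to $[0,s/2]$, so the mean of $\phi$ is $s\,m(s)/2$. The sum in (T4) equals $\frac12\sum_{n<q}\chi_ns^{-n}o_n$. It is nonzero by (\ref{series}); if $q<\infty$, the full series is the sum over one period times $(1-\chi_qs^{-q})^{-1}$.

If the asymptotic variance were zero, (T3) would give $y-m(s)=\psi(T_s(y))-\psi(y)$ almost everywhere on $[2-s,1]$. The point $y^*$ is interior to this interval, and $T_s$ reverses orientation there. Letting $y$ tend to $y^*$ from either side, we would get
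\[
y^*-m(s)=\psi(y^*-)-\psi(y^*+)=\psi(y^*+)-\psi(y^*-).
\]
Then $m(s)=y^*$, contradicting (\ref{mlt}). So (T4) applies.

A continuous function with a finite derivative on a set of positive measure is Lipschitz on a subset of positive measure. Hence $m$ has a finite derivative almost nowhere in $(\sqrt2,2)$. By (\ref{mren}) and induction, the same is true in $(1,2)$.

In each variable separately, $s=2-\e^{-\nu G}$ is a diffeomorphism from $(0,\infty)$ to $(1,2)$. By (\ref{Phi}), $\Phi$ is differentiable in that variable exactly where $m$ is differentiable at $s$. Monotone and convex functions are differentiable almost everywhere, so $\Phi$ is neither on any interval.

Finally, take any interval. Its left half contains points $g_1<g_2$ with $\Phi(g_1)>\Phi(g_2)$, and its right half contains points $g_3<g_4$ with $\Phi(g_3)<\Phi(g_4)$. The minimum of $\Phi$ over $[g_1,g_4]$ is then strictly below both end values, and so it is a local minimum.
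\qed

\medskip\noindent
Apply the last argument in $k$ disjoint subintervals, and Theorem \ref{thm:two} at the resulting $3k$ points. This gives a statement about the queue itself.

\begin{corollary}
In the setting of Theorem \ref{thm:two}, fix $\nu$, an interval of glue lengths and $k\ge1$. There are $\rho_0<1$, disjoint subintervals $[g_j^-,g_j^+]$ and points $g_j\in(g_j^-,g_j^+)$, $j=1,\dots,k$, with the following property. For all $\rho\in(\rho_0,1)$ and all $j$, $\E[R]$ is strictly smaller at $G=g_j$ than at $G=g_j^-$ and at $G=g_j^+$. The same holds with the roles of $G$ and $\nu$ exchanged.
\end{corollary}

As an example, let $k\ge2$ and let $s\in(1,2)$ solve $s^k(2-s)=1$. Then $o_n=s^{n-1-k}$ and $\chi_n=-1$ for $1\le n\le k$, and $o_{k+1}=1$. Since $o_1+\dots+o_k=1$, Formula (\ref{series}) gives
\begin{equation}
\theta=\frac{(s-1)(s^{k+1}-1)}{2(s^{k+1}-k)}.
\label{example}
\end{equation}
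Table \ref{tab} lists some values. Its last column follows from the continuity of $m$ and $m(2)=1/2$. A larger $\theta$ means a shorter queue. So in heavy traffic a retrial rate of about $2.6/G$ performs strictly better than all sufficiently high retrial rates.

\begin{table}[h]
\centering
\caption{Values of $\theta$ from (\ref{example}), rounded}
\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$k$ & 2 & 3 & 4 & 5 & 6 & $\to\infty$\\ \hline
$\nu G$ & 0.962 & 1.828 & 2.625 & 3.380 & 4.109 & $\to\infty$\\ \hline
$\theta$ & 0.447 & 0.519 & 0.525 & 0.520 & 0.513 & $\to0.5$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
With one server, the formula for $\E[R]$ in \cite{ABR} gives (\ref{Phi}) with $m(s)$ replaced by $1$. Two evenly alternating servers would correspond to the fixed point $y^*$. By (\ref{mlt}), using that value underestimates $\Phi$ for every $G$ and $\nu$. If $\E S>0$, then $\Phi$ tends to infinity as $G\downarrow0$ and as $G\to\infty$, so a global minimizer exists. By Theorem \ref{thm:rough}, local optimality gives no information about its location.
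\end{remark}

\section{Queue length analysis for the $N$-queue case with exponential glue periods}
\label{sec:exp}

We now allow any $N\ge1$ and $c\ge2$. We assume that $q_i=\pi_i$ and that each $G_i$ is exponential. Put
\[
\kappa_i:=\frac1{\nu_i\E G_i},\qquad\kappa:=N+c-1+\sum_i\kappa_i .
\]
Given $I=i$, the fraction $P$ has the beta distribution with parameters $1$ and $\kappa_i$.

\subsection{Analysis at embedded time points}

Let $z^*$ be a random fluid state in which $x_i\sim{\rm Gam}(1+\kappa_i,1)$ and $r_2,\dots,r_c$ are the ordered values of $c-1$ standard exponential variables, all these variables being independent. Then $|z^*|\sim{\rm Gam}(\kappa,1)$ is independent of $z^*/|z^*|$. Let $\mu$ be the distribution of $z^*/|z^*|$. Up to the ordering, it is a Dirichlet distribution.

\begin{lemma}
\label{lem:dir}
The distribution $\mu$ is the only invariant distribution of the fluid chain on $\Sigma$.
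\end{lemma}
{\bf Proof}.
{\em Invariance.} Take a fluid step from $z^*$. Given $I=i$, the variables $a=Px_i$ and $x_i-a$ are independent, with distributions ${\rm Gam}(1,1)$ and ${\rm Gam}(\kappa_i,1)$. So $a$ and the other residual times are $c$ independent standard exponential variables, independent of $I$ and of what is left in the orbits. Hence $c\hat\tau$ and the $c-1$ positive overshoots are again independent standard exponential variables. The new orbit contents are independent of the overshoots and have Laplace transform
\[
\sum_i\pi_i(1+u_i)\prod_j(1+u_j)^{-1-\kappa_j}\cdot\frac1{1+\sum_i\pi_iu_i}=\prod_j(1+u_j)^{-1-\kappa_j}.
\]
Thus the distribution of $z^*$ is invariant, and by homogeneity so is $\mu$.

{\em Coordinates.} Label the servers, breaking ties at random. Every invariant distribution lifts to the labelled chain by assigning labels uniformly at random. Consider the affine space $\{(x,r):\sum x_i+\sum r_j=1\}$ modulo the direction $(c\pi_1,\dots,c\pi_N,-1,\dots,-1)$. Each class has one representative with $\min_jr_j=0$, which we use to identify states with classes. A step in which server $j$ takes an amount $a$ from $Q_i$ is then the translation by $av_{ij}$, where $v_{ij}$ lowers $x_i$ by one and raises $r_j$ by one. The $v_{ij}$ span all directions. The lift of $\mu$ is equivalent to Lebesgue measure on the open convex set
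\[
\mathcal O:=\{x_i+c\pi_i\min\nolimits_jr_j>0\ \text{ for all }i\}.
\]

{\em Absolute continuity.} Run the chain from any invariant distribution on $\Sigma$. By Poincar\'e recurrence $\limsup_n|x_n|>0$, and hence $\sum_na_n=\infty$, almost surely. Since $\sum_na_n\le1+c\sum_n\hat\tau_n$, the elapsed time tends to infinity. So every server is used infinitely often. All $x_i$ are positive as soon as any time has elapsed, and they remain so because $P<1$. Almost surely, therefore, every pair $(i,j)$ eventually occurs at a step with $x_i>0$.

At a step with $x_I>0$ the amount has a conditional density, and at other steps it is zero. Fix the initial state, the pairs used in the first $n$ steps, and the set of those steps with $x_I>0$. If these steps include all pairs, then $z_n$ is a surjective affine function of amounts that have a joint density. So the stationary probability of a Lebesgue null set is at most the probability that some pair is still missing after $n$ steps. This tends to zero. Thus every invariant distribution is absolutely continuous with respect to $\mu$.

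{\em Ergodicity.} Let $f$ be bounded, with $f(z_1)=f(z_0)$ almost surely when $z_0\sim\mu$. Fix $(i,j)$ and a point $z=(x,r)\in\mathcal O$ with $\min r=0$. Choose $t>0$ with $c\pi_kt<x_k$ for all $k$, and let $a:=r_j+t$. The state $z-av_{ij}$ lies in $\mathcal O$, has $j$ as its only ready server, and has more than $a$ in the orbit of $Q_i$. These conditions are open, and $P$ has a positive density on $(0,1)$. So $f(\tilde z)=f(\tilde z-\tilde av_{ij})$ for almost all $(\tilde z,\tilde a)$ near $(z,a)$. It follows that $f(\tilde z+uv_{ij})=f(\tilde z)$ for almost all $(\tilde z,u)$ near $(z,0)$.

All distributional derivatives of $f$ therefore vanish on the connected set $\mathcal O$, and $f$ is constant almost everywhere. Hence $\mu$ is ergodic. By the ergodic theorem, an invariant distribution that is absolutely continuous with respect to $\mu$ equals $\mu$.
\qed

\subsection{Analysis at arbitrary time points and optimization}

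\begin{theorem}
\label{thm:exp}
Let $N\ge1$ and $c\ge2$, let $q_i=\pi_i$, let the glue periods be exponential, and let $\E B_i^4,\E S_i^4<\infty$.
\begin{itemize}
\item[a)] As $\rho\uparrow1$, $(1-\rho)\sum_ib_iR_i\Rightarrow{\rm Gam}(1+d\kappa/\beta,\beta)$ and
\[
(1-\rho)\E[R_i]\to\frac{\beta+d\kappa}{b_i}\cdot\frac{1+\kappa_i+c\pi_i}{\kappa+1}.
\]
\item[b)] If $\bar S:=\sum_i\pi_i\E S_i>0$, then the limit $\beta+d\kappa$ of $(1-\rho)\sum_ib_i\E[R_i]$ is minimized by exactly one choice of mean glue periods, namely
\[
\E G_i=\sqrt{\frac{\bar S}{(N+c-1)\pi_i\nu_i}} .
\]
\end{itemize}
\end{theorem}
{\bf Proof}.
a) Condition A holds by Lemmas \ref{lem:limit} and \ref{lem:dir}. The mean under $\mu$ of a homogeneous function of degree one or two is its mean at $z^*$ divided by $\kappa$ or by $\kappa(\kappa+1)$, respectively. In a step from $z^*$ we have $\E a=1$, so $\theta=1/\kappa$. In such a step we also have $\E\hat\tau=1/c$, $\E\hat\tau^2=2/c^2$ and $\E[a^2\ind_{\{I=i\}}]=2\pi_i$. Further, $\hat\tau$ is independent of $x_i-a\ind_{\{I=i\}}$, which has mean $1+\kappa_i-\pi_i$. The fraction in (\ref{arbi}) therefore equals $(1+\kappa_i+c\pi_i)/(\kappa+1)$. Now apply Theorem \ref{thm:gen}.

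b) By the Cauchy--Schwarz inequality,
\[
d\kappa=\Big(\bar S+\sum_i\pi_i\E G_i\Big)\Big(N+c-1+\sum_i\frac1{\nu_i\E G_i}\Big)\ge\Big(\sqrt{\bar S(N+c-1)}+\sum_i\sqrt{\pi_i/\nu_i}\Big)^2 .
\]
Equality holds if and only if $\pi_i\nu_i(\E G_i)^2=\bar S/(N+c-1)$ for all $i$.
\qed

\begin{remark}
For one queue and two servers the limit is
\[
\frac{\E B^2}{2(\E B)^2}+\frac{\E G+\E S}{\E B}\Big(2+\frac1{\nu\E G}\Big).
\]
This is smooth and convex in $\E G$ and decreasing in $\nu$. The only difference from the model of Section \ref{sec:two} is the distribution of the glue period.
\end{remark}

\section{Conclusions and open problems}
\label{sec:concl}

We have found heavy-traffic limits for two multiserver models with retrials and non-overlapping glue periods. With one queue, two servers and a constant glue period, the randomness of the retrials selects the absolutely continuous invariant measure of a tent map. The limiting mean queue length inherits the irregular dependence of that measure on the slope. By Little's law, so does the limiting mean sojourn time. With exponential glue periods and load-proportional random routing, the fluid chain has a Dirichlet equilibrium and the limiting optimization problem has an explicit solution.

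Several cases are not settled here. For constant glue periods and $c\ge3$, Lemmas \ref{lem:tight} and \ref{lem:limit} apply, but we have not verified Condition A. The fluid map is then piecewise linear in higher dimension, and it might have more than one absolutely continuous invariant measure. Our results also do not cover cyclic routing over several queues, or overlapping glue periods. Finally, it would be useful to know how fast the number of local minima of $\E[R]$ grows as $\rho\uparrow1$, and for which vacation times the global minimizer of $\Phi$ is unique.

\begin{thebibliography}{99}
\bibitem{ABR} M.A. Abidini, O.J. Boxma and J.A.C. Resing. Analysis and optimization of vacation and polling models with retrials. {\em Performance Evaluation} 98 (2016). arXiv:1501.05563.
\bibitem{ABKKR} M.A. Abidini, O.J. Boxma, B. Kim, J. Kim and J.A.C. Resing. Performance analysis of polling systems with retrials and glue periods. {\em Queueing Systems} 87 (2017). arXiv:1610.05960.
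\bibitem{ADR} M.A. Abidini, J.-P. Dorsman and J.A.C. Resing. Heavy traffic analysis of a polling model with retrials and glue periods. {\em Stochastic Models} 34 (2018). arXiv:1707.03876.
\bibitem{AFR} N. Antunes, C. Fricker and J. Roberts. Stability of multi-server polling system with server limits. {\em Queueing Systems} 68 (2011).
\bibitem{Baladi} V. Baladi. On the susceptibility function of piecewise expanding interval maps. {\em Comm. Math. Phys.} 275 (2007).
\bibitem{BK} M. Blank and G. Keller. Stochastic stability versus localization in one-dimensional chaotic dynamical systems. {\em Nonlinearity} 10 (1997).
\bibitem{Borst} S.C. Borst. Polling systems with multiple coupled servers. {\em Queueing Systems} 20 (1995).
\bibitem{BvdM} S.C. Borst and R.D. van der Mei. Waiting-time approximations for multiple-server polling systems. {\em Performance Evaluation} 31 (1998).
\bibitem{BG} A. Boyarsky and P. G\'ora. {\em Laws of Chaos}, Chapter 8. Birkh\"auser, 1997.
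\bibitem{BDM} A. Braverman, J.G. Dai and M. Miyazawa. Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach. {\em Stochastic Systems} 7 (2017).
\bibitem{CSR} C. Chase, J. Serrano and P.J. Ramadge. Periodicity and chaos from switched flow systems. {\em IEEE Trans. Automat. Control} 38 (1993).
\bibitem{CPR} E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems in heavy traffic: a Bessel process limit. {\em Math. Oper. Res.} 23 (1998).
\bibitem{FHH} G. Feichtinger, C.H. Hommes and W. Herold. Chaos in a simple deterministic queueing system. {\em Z. Oper. Res.} 40 (1994).
\bibitem{Hofbauer} F. Hofbauer. On intrinsic ergodicity of piecewise monotonic transformations with positive entropy II. {\em Israel J. Math.} 38 (1981).
\bibitem{ITN} S. Ito, S. Tanaka and H. Nakada. On unimodal linear transformations and chaos I. {\em Tokyo J. Math.} 2 (1979).
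\bibitem{Keller} G. Keller. Stochastic stability in some chaotic dynamical systems. {\em Monatsh. Math.} 94 (1982).
\bibitem{Kifer} Y. Kifer. {\em Random Perturbations of Dynamical Systems}. Birkh\"auser, 1988.
\bibitem{LY} A. Lasota and J.A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. {\em Trans. Amer. Math. Soc.} 186 (1973).
\bibitem{LiY} T.-Y. Li and J.A. Yorke. Ergodic transformations from an interval into itself. {\em Trans. Amer. Math. Soc.} 235 (1978).
\bibitem{LS} A. de Lima and D. Smania. Central limit theorem for the modulus of continuity of averages of observables on transversal families of piecewise expanding unimodal maps. {\em J. Inst. Math. Jussieu} 17 (2018). arXiv:1503.01423.
\bibitem{vdM} R.D. van der Mei. Towards a unifying theory on branching-type polling systems in heavy traffic. {\em Queueing Systems} 57 (2007).
\bibitem{MW} R.J.T. Morris and Y.T. Wang. Some results for multi-queue systems with multiple cyclic servers. In {\em Performance of Computer-Communication Systems}. North-Holland, 1984.
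\bibitem{Nagatani} T. Nagatani. Dynamical transitions to chaotic and periodic motions of two shuttle buses. {\em Physica A} 319 (2003).
\bibitem{Newell} G.F. Newell. Two elevators serving up-traffic. {\em Queueing Systems} 23 (1996).
\bibitem{RE} J. Rousseau-Egele. Un th\'eor\`eme de la limite locale pour une classe de transformations dilatantes et monotones par morceaux. {\em Ann. Probab.} 11 (1983).
\end{thebibliography}

\end{document}
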